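# Optimal confinement of Vlasov–Poisson equilibria and the dimension of harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of confining a three-dimensional Vlasov–Poisson equilibrium to a flat valley is determined as the Tikhonov weight $\alpha$ tends to zero. Optimal external potentials are shown to exist in $H^1_0$ without box constraints. The minimal cost is proved to exceed the valley floor by $2\alpha\big[\log\frac1\alpha+\big(\frac{2d}{d-1}+o(1)\big)\log\log\frac1\alpha\big]$, where $d$ is the supremum of the dimension of harmonic measure over all domains in $\mathbb R^3$. As a consequence, optimal designs break radial symmetry.

## 1 Introduction

A basic task in the design of traps is to hold a plasma in a prescribed region with little field energy. For Maxwellian equilibria of the Vlasov–Poisson system, Borzì, Infante and Mascali [1] cast this task as the minimization of
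$$J_\alpha(u)=\int_\Omega V\rho\,dx+\frac\alpha2\|u\|_{H^1(\Omega)}^2. \tag{1.1}$$
Here $u$ is an external potential, $\rho$ is the equilibrium density it produces, and $V$ is a valley function. In their third planar experiment, $V=-1$ on a cloverleaf and $V=0$ elsewhere. Such a flat valley does not specify where inside it the particles should go. We ask how the optimal design uses this freedom in three dimensions as $\alpha\to0$, and at what cost.

The answer involves a constant from potential theory. Let $d$ be the supremum, over all domains in $\mathbb R^3$, of the least Hausdorff dimension of a set of full harmonic measure. Bourgain [3] proved $d<3$, and Wolff [4] proved $d>2$. Colbrook and Sadeghi [5] recently obtained $d<102/49$; see also Badger and Jain [6]. The exact value is unknown. For a flat valley with floor $V_0$, we prove
$$\min J_\alpha=V_0+2\alpha\Big[\log\frac1\alpha+\big(\kappa+o(1)\big)\log\log\frac1\alpha\Big],\qquad \kappa:=\frac{2d}{d-1}. \tag{1.2}$$

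Our contributions are: 1) existence of optimal controls in the whole space $H^1_0(\Omega)$; 2) a sharp entropy bound for densities close to an equilibrium measure, uniform in the conductor; 3) the expansion (1.2), together with the collapse of the optimal plasma onto a set of vanishing capacity; 4) symmetry breaking, since the best radial controls give the coefficient $4>\kappa$.

The mechanism is the following. An identity shows that an efficient control is close to $-2U$, where $U$ is the self-consistent potential. This forces the plasma to imitate the surface charge of a small conductor. The leading term of the cost fixes only the capacity of that conductor. The next term is the entropy of the plasma, which is lowest when the surface charge has the largest possible dimension.

Earlier work on (1.1) concerns existence, optimality conditions and numerics. In three dimensions it imposes box constraints or an $H^2$ cost [1,2].

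The closest results in potential theory are the approximation of $d$ by self-similar sets in [5] and its variational characterization in [6]. Our upper bound uses the former. Our lower bound needs an estimate at finite scales for conductors that change with $\alpha$, and we prove this estimate here. Its proof draws on Carleson's use of entropy on Cantor sets [7], Makarov's fractal approximation [8], and the replacement of a density by small conductors, as in [9]. A different, heuristic link between double layers and harmonic measure was proposed in [10].

In Section 2, we derive the identity and prove existence. Section 3 contains the entropy bound. In Section 4, we prove (1.2), and in Section 5 we discuss symmetry breaking and roughness.

## 2 Equilibrium solutions with unbounded controls

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain, and let $\|\cdot\|$ be the $L^2$ norm. As in [1], the temperature and the total charge equal $1$. Given $u\in H_0^1(\Omega)$, the Poisson–Boltzmann equation for $U\in H^1_0(\Omega)$ reads
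$$-\Delta U=\rho,\qquad \rho=e^{-u-U-L},\qquad L=\log\int_\Omega e^{-u-U}dx<\infty. \tag{2.1}$$

For $\mu\in H^{-1}(\Omega)$, let $G\mu\in H^1_0(\Omega)$ solve $-\Delta G\mu=\mu$, and put $E(\mu)=\|\nabla G\mu\|^2$. Sobolev functions are taken quasi-continuous. If $\mu$ is also a nonnegative measure, then every $v\in H^1_0(\Omega)$ is $\mu$-integrable and $\int v\,d\mu=(\nabla v,\nabla G\mu)$.

For a probability density $\sigma$, we write
$$H(\sigma)=\int\sigma\log\sigma,\qquad F_u(\sigma)=H(\sigma)+\tfrac12E(\sigma)+\int u\sigma .$$
On $\Omega$ we have $H(\sigma)\ge-\log|\Omega|$.

**Lemma 2.1.** *For every $u\in H^1_0(\Omega)$, equation (2.1) has a unique solution, and $U\ge0$. We have $F_u(\rho)\le F_u(\sigma)$ for all bounded probability densities $\sigma$ on $\Omega$. Moreover, with $\psi:=u+2U$,*
$$\tfrac14\|\nabla u\|^2=L+H(\rho)+\tfrac14\|\nabla\psi\|^2 . \tag{2.2}$$

*Proof.* We use the variational method of [11]. The functional $\frac12\|\nabla U\|^2+\log\int e^{-u-U}$ is strictly convex and is finite at $U=-u$. It is lower semicontinuous by Fatou's lemma and coercive by Jensen's inequality. Variations in $C_c^\infty(\Omega)$ show that its minimizer solves (2.1).

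Conversely, any solution satisfies $\log\int e^{-u-U-v}\ge L-(\nabla U,\nabla v)$ for $v\in H_0^1(\Omega)$, by Jensen's inequality. It is therefore the minimizer. The maximum principle gives $U\ge0$.

Substituting $u=-\log\rho-U-L$ gives
$$F_u(\sigma)-F_u(\rho)=\int\sigma\log(\sigma/\rho)+\tfrac12E(\sigma-\rho)\ge0.$$
Finally, $\|\nabla u\|^2-\|\nabla\psi\|^2=4\int(-u-U)\rho=4(L+H(\rho))$. ∎

Since $\log\rho\ge-\psi-L$, the Jensen and Poincaré inequalities give, for $A\subset\Omega$ of positive measure,
$$\int_A\rho\ge|A|\exp\big(-L-C_A\|\nabla\psi\|\big). \tag{2.3}$$

**Theorem 2.1.** *For every $V\in L^\infty(\Omega)$ and $\alpha>0$, the functional $J_\alpha$ has a minimizer in $H^1_0(\Omega)$.*

*Proof.* A minimizing sequence $u_k$ is bounded in $H_0^1$. By (2.2) and (2.3) with $A=\Omega$, the quantities $\|\nabla\psi_k\|$, $|L_k|$ and $H(\rho_k)$ are bounded. Along a subsequence, $L_k$ converges, and $u_k$ and $U_k$ converge weakly in $H^1_0$ and almost everywhere. The entropy bound makes $(\rho_k)$ uniformly integrable, so it converges in $L^1$. The limit solves (2.1), and it is optimal by lower semicontinuity of the norm. ∎

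## 3 Entropy of densities close to an equilibrium measure

We recall some classical facts [12]. Write
$$P^\mu(x)=\int\frac{d\mu(y)}{|x-y|},\qquad I(\mu)=\int P^\mu d\mu,$$
and let $\|\mu\|_1$ be the total variation. The equilibrium measure $\omega_K$ of a compact set $K$ has mass $\operatorname{cap}K$. Its potential is at most $1$ everywhere and equals $1$ quasi-everywhere (q.e.) on $K$.

Let $\lambda$ be a compactly supported signed measure with $P^{|\lambda|}$ bounded. Its balayage $\lambda^K$ is the unique finite-energy measure on $K$ whose potential equals $P^\lambda$ q.e. on $K$. It satisfies
$$\|\lambda^K\|_1\le\int P^{|\lambda|}d\omega_K\le\|\lambda\|_1. \tag{3.1}$$

The measure $\omega_K$ has the same null sets as harmonic measure of the unbounded component of $\mathbb R^3\setminus K$. Hence, if $\operatorname{cap}K>0$ and $\omega_K(B(x,r))=O(r^s)$ as $r\to0$ for $\omega_K$-a.e. $x$, then $s\le d$.

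We begin with a lemma on well-separated self-similar sets; compare [5, Lemma 4.1]. For a probability vector $q$, let $h(q)=\sum q_i\log(1/q_i)$.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $A\ge4R>0$, and let $f_i(z)=x_i+r_iz$, $r_i>0$, be finitely many maps such that the balls $f_i(B(0,4A))$ are disjoint and lie in $B(0,R)$. Suppose that their attractor $\Sigma$ has positive capacity, and put $q_i^0=\omega_\Sigma(f_i\Sigma)/\operatorname{cap}\Sigma$. If*
$$h(q)-s\sum q_i\log(1/r_i)\ge1$$
*for all probability vectors $q$ with $\|q-q^0\|_1\le C_0R/A$, then $s\le d$.*

*Proof.* For a word $w$, let $f_w$ be the composed map, $r_w$ its ratio, and $\Sigma_w=f_w\Sigma$. The ball $f_w(B(0,4A))$ meets $\Sigma$ only in $\Sigma_w$. So $1-P^{\omega_\Sigma|\Sigma\setminus\Sigma_w}$ is nonnegative and harmonic in this ball. Let $v$ be its pullback by $f_w$. The pullback $\mu_w$ of $r_w^{-1}\omega_\Sigma|\Sigma_w$ has potential $v$ q.e. on $\Sigma$.

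Take a standard cutoff $\chi$, equal to $1$ on $B(0,2R)$ and supported in $B(0,3R)$. By the gradient estimate for positive harmonic functions, $\chi(v-v(0))=P^e$, where $e$ has a density bounded by $Cv(0)/(AR)$. Thus $\mu_w=v(0)\omega_\Sigma+e^\Sigma$, and (3.1) gives
$$\|e^\Sigma\|_1\le C(R/A)\,v(0)\operatorname{cap}\Sigma .$$
Consequently, under normalized $\omega_\Sigma$, the conditional law $q^w$ of the letter following $w$ is within $C_0R/A$ of $q^0$.

The successive increments $\log(1/q^w_i)-s\log(1/r_i)$ therefore have conditional mean at least $1$. Their conditional variances are bounded, because the alphabet is finite. By the strong law for martingales, $\omega_\Sigma(\Sigma_w)=o(r_w^s)$ along almost every infinite word. For $x\in\Sigma_w$ we have $B(x,r_w)\cap\Sigma\subset\Sigma_w$, and successive radii have ratio at least $\min r_i$. Hence $\omega_\Sigma(B(x,r))=O(r^s)$ almost everywhere. ∎

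Now let $\operatorname{cap}K=1$, $\omega=\omega_K$ and $g=1-P^\omega$. The function $g$ is nonnegative and subharmonic, and it vanishes $\omega$-a.e. Its mean over $\partial B(x,r)$ is $g(x)+Y_r(x)$, where
$$Y_r(x)=\int\Big(\frac1{|x-y|}-\frac1r\Big)_+d\omega(y)=\int_0^r\frac{\omega(B(x,t))}{t^2}\,dt . \tag{3.2}$$

For $g(x)=0$ and $0<\tau\le\frac12$, let $\ell_\tau(x)$ be the least $r$ with $Y_r(x)=\tau$. Since $Y_r(x)\ge1-1/r$, we have $0<\ell_\tau\le2$. We define $X\ge0$ and $N$ by
$$\ell_\tau(x)=2\tau^{X(x)},\qquad N=\log(1/\tau).$$

**Theorem 3.1.** *Let $K_n$ be any compact sets of capacity $1$, and let $\tau_n\to0$. Then*
$$\sup_{M>0}\ \limsup_{n\to\infty}\int\min(X_n,M)\,d\omega_n\ge\frac1{d-1}.$$

*Proof.* Suppose that the left side is at most $a\in(0,\infty)$, and let $1<s<1+1/a$. It suffices to prove $s\le d$. We replace a piece of $\omega_n$ by point charges, use them to generate a self-similar set, and apply Lemma 3.1.

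Along a subsequence, the laws of $X_n$ converge on $[0,\infty]$ to a law with finite mean. Given $\varepsilon\in(0,\frac14)$, we can therefore fix $M\ge1$ with
$$\limsup_n\omega_n(X_n\ge M)<\varepsilon^2/M .$$
We take $n$ large and omit it from the notation. Constants may depend on $M$.

**Step 1: small cubes.** Let $\mathcal G=\{g=0,\ X<M\}$. For $x\in\mathcal G$ we have $\log(\ell_{2\tau}/\ell_\tau)<MN$. By (3.2), there is $\delta=\delta(x)\in[\ell_\tau(x),\ell_{2\tau}(x)]$ with
$$\omega(B(x,\delta))\ge\frac{\tau\delta}{MN},\qquad Y_\delta(x)\le2\tau .$$
The second inequality gives $\omega(B(x,\delta/2))\le2\tau\delta$. Comparing $g$ with its Poisson integral, we also get $g\le12\tau$ on $B(x,\delta/2)$.

Consider dyadic cubes $Q$ with side $l(Q)\in[\tau^M/8,2N^4]$. There are $O(N)$ generations. Call a point *bad* if it is within $l(Q)/N^2$ of $\partial Q$ for one of these cubes containing it. By averaging over translations, we choose the grid so that the bad points have $\omega$-measure $O(1/N)$.

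Assign to $x\in\mathcal G$ the cube containing it with side in $(\delta/16,\delta/8]$, and keep the maximal assigned cubes. They are finitely many and disjoint, and they cover $\mathcal G$. Each satisfies
$$\omega(Q)\le32\tau\,l(Q),\qquad g\le12\tau\ \text{ on }Q,\qquad P^{\omega|Q}\le20\tau\ \text{ on }\mathbb R^3. \tag{3.3}$$
Indeed, for $z\in\overline Q$ we have $P^{\omega|Q}(z)\le Y_{\delta/4}(z)+4\omega(Q)/\delta\le12\tau+8\tau$. For other $z$, projection onto $\overline Q$ can only increase the potential.

Within one generation, the associated balls $B(x,\delta)$ have bounded overlap. Hence $\sum_Q\tau\,l(Q)\le CN^2$. By maximality, we also have $l(Q)\ge\tau^{\min(X(y),M)}/8$ for $\omega$-a.e. $y\in Q$.

We discard two kinds of cubes.

- Those with $\omega(Q)<\tau^{M+2}$. There are at most $CN^2\tau^{-M-1}$ cubes, so these have total mass $o(1)$.
- Those whose $\omega$-barycentre is within $l(Q')/(2N^2)$ of $\partial Q'$ for some cube $Q'\supseteq Q$ of our grid. By Markov's inequality for the distance to a face, at least half of the mass of such a cube is bad. These also have total mass $o(1)$.

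Denote the remaining cubes by $Q_i$, with sides $l_i$, masses $m_i$ and barycentres $x_i$. Put $B_i=B(x_i,l_i/(4N^2))\subset Q_i$. Jensen's inequality gives $\sum m_i\log(\tau l_i/m_i)\le C\log N$. Together with the lower bound on $l_i$ and the choice of $M$, this yields
$$\sum m_i\ge1-\frac{\varepsilon^2}M,\qquad \sum m_i\log\frac1{m_i}\le(1+a+o(1))N. \tag{3.4}$$

**Step 2: a nearly isolated cluster.** Call a cube $D$ *heavy* if $\omega(D)\ge l(D)/N^4$. Heavy cubes have side at most $N^4$. Suppose that $D\supseteq Q_i$ has side at most $N^4$ and no heavy strict ancestor. Then
$$P^{\omega|D^c}\le C/N\quad\text{on }B_i. \tag{3.5}$$

To see this, let $D=D_0\subset\dots\subset D_k$ be the successive ancestors, ending with $l(D_k)\in(N^4,2N^4]$. We have $\operatorname{dist}(B_i,D_j^c)\ge l(D_j)/(4N^2)$. So each of the $O(N)$ sets $D_{j+1}\setminus D_j$ contributes at most $8/N^2$, and $D_k^c$ contributes at most $4/N^2$.

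Every $Q_i$ has a heavy strict ancestor. Otherwise, (3.3) and (3.5) would give $1-12\tau\le P^\omega(x_i)\le20\tau+C/N$.

For each maximal heavy cube $D$, let $m(D)=\sum_{Q_i\subset D}m_i$. By (3.4), the cubes with $\omega(D)-m(D)>(\varepsilon/M)m(D)$ have $\sum m(D)\le\varepsilon$. The others have $\sum m(D)\ge1-2\varepsilon$. Averaging over the latter, we find $D$ with $m:=m(D)>0$ such that the weights $p_i=m_i/m$, for $Q_i\subset D$, satisfy
$$\omega(D)-m\le\frac\varepsilon Mm,\qquad h(p)\le\frac{1+a+o(1)}{1-2\varepsilon}N,\qquad p_i\ge\tau^{3M}. \tag{3.6}$$
From now on, indices refer only to cubes in $D$.

**Step 3: point charges.** Let $\lambda=\omega-\sum\omega|Q_i$ and $\nu=\lambda+\sum m_i\delta_{x_i}$. We claim that
$$\Big|P^\nu(x)-\frac{m_i}{|x-x_i|}-1\Big|\le C\tau N^3\quad\text{on }B_i\setminus\{x_i\}. \tag{3.7}$$
The expression inside the absolute value equals
$$-g(x)-P^{\omega|Q_i}(x)+\sum_{j\ne i}\Big(\frac{m_j}{|x-x_j|}-P^{\omega|Q_j}(x)\Big).$$

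The first two terms are $O(\tau)$. The $j$-th summand is $O(\tau N^2)$, since $|x-x_j|\ge l_j/(2N^2)$. If $|x-x_j|\ge4l_j$, Taylor expansion at the barycentre bounds it by $Cm_jl_j^2/|x-x_j|^3$. In all cases, its absolute value is at most
$$C\tau N^2\int_{Q_j}\frac{dy}{(\tau^M+|x-y|)^3}.$$
The cubes are disjoint, so the terms with $|x-x_j|\le1/\tau$ sum to $O(\tau N^3)$. The other terms sum to $O(\tau^3)$ by the Taylor bound. This proves (3.7).

**Step 4: the self-similar set.** Move the centre of $D$ to the origin, and divide all lengths and masses by $m$. Potentials are unchanged, and the point masses become $p_i$. Since $D$ is heavy, it now lies in $B(0,R)$ with $R=2N^4$. Put
$$A=N^5,\qquad\beta=\tau N^9,\qquad r_i=p_i/\beta,\qquad t_i=Ar_i,\qquad f_i(z)=x_i+r_iz .$$
By (3.3), $t_i\le32l_i/N^4$, so $f_i(B(0,4A))\subset B_i$. These balls are disjoint and lie in $B(0,R)$.

Let $S\subset\overline B(0,R)$ be any compact set with $c=\operatorname{cap}S\ge\frac12$, and let $S'=\bigcup f_iS$. The measure $\mu_i=(\beta/c)\,\omega_{f_iS}$ has mass $p_i$. The function $v_i=1+P^{\mu_i}-P^\nu$ is harmonic in the annulus $t_i/2<|x-x_i|<4t_i$. There, by (3.7) and $p_i/t_i=\tau N^4$,
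$$|v_i|\le C\frac{p_iRr_i}{t_i^2}+C\tau N^3\le\frac{Cp_i}{Nt_i}.$$

Take standard cutoffs $\chi_i$, equal to $1$ on $B(x_i,t_i)$ and supported in $B(x_i,2t_i)$. Then $P^\nu+\sum\chi_iv_i$ is the potential of $\lambda+\sum\mu_i+e$, where $e$ is a smooth density supported in the annuli. Interior gradient estimates give $\|e\|_1\le C\sum p_i/N=C/N$.

This potential equals $1+P^{\mu_i}$ near $f_iS$, so it equals $1+\beta/c$ q.e. on $S'$. Therefore
$$(1+\beta/c)\,\omega_{S'}=\sum\mu_i+\lambda^{S'}+e^{S'}.$$
Splitting $\lambda$ between $D$ and $D^c$, we obtain $\|\lambda^{S'}\|_1\le\varepsilon/M+(C/N)\operatorname{cap}S'$ from (3.1), (3.5) and (3.6). It follows that $\operatorname{cap}S'$ is bounded and that, uniformly in $S$,
$$\Big\|\omega_{S'}-\sum\mu_i\Big\|_1\le\frac{2\varepsilon}M . \tag{3.8}$$

In particular, $\operatorname{cap}S'\ge\frac12$. Iterating from $S=\overline B(0,R)$ gives compact sets that decrease to the attractor $\Sigma$, so $\operatorname{cap}\Sigma\ge\frac12$. Applying (3.8) to $S=\Sigma$, we find $\|q^0-p\|_1\le4\varepsilon/M$.

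**Step 5: its dimension.** Since $R/A\to0$, every vector $q$ in Lemma 3.1 satisfies $\|q-p\|_1\le5\varepsilon/M$. There are at most $\tau^{-3M}$ letters. Fano's inequality for a maximal coupling of $p$ and $q$ therefore gives $h(q)\ge h(p)-8\varepsilon N-1$. By (3.6), we also have
$$\sum q_i\log(1/r_i)\le h(p)+15\varepsilon N-N+9\log N .$$
Consequently,
$$h(q)-s\sum q_i\log\frac1{r_i}\ge N\Big[s-\frac{(s-1)(1+a)}{1-2\varepsilon}-(8+15s)\varepsilon-o(1)\Big].$$
Because $(s-1)a<1$, the right side tends to infinity if $\varepsilon$ was chosen small enough. Lemma 3.1, applied for one large $n$, gives $s\le d$. ∎

We now turn this estimate into an entropy bound.

**Theorem 3.2.** *Let $K_n$ be compact sets of capacity $1$, and let $\tau_n\to0$. Let $\sigma_n$ be probability densities that vanish outside sets of volume at most $\tau_n^{-4}$ and satisfy $I(\sigma_n-\omega_n)=o(\tau_n)$. Then*
$$\liminf_{n\to\infty}\frac{H(\sigma_n)}{\log(1/\tau_n)}\ge\frac{3-d}{d-1}=\kappa-3 .$$
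*If the $K_n$ are rotation invariant, the lower limit is at least $1$.*

*Proof.* For $t\in\mathbb R$, put $r=2\tau^t$ and
$$y(x)=\int\frac{e^{-|x-z|/r}}{|x-z|}\,d\omega(z),\qquad f=\min(1,y/\tau).$$
Since $y\ge Y_r$, we have $f=1$ on $\{X\ge t\}$. Testing $-\Delta y+r^{-2}y=4\pi\omega$ with $f$ gives $\tau\|\nabla f\|^2\le4\pi$. Hence
$$\Big|\int f\,d(\sigma-\omega)\Big|^2\le\frac{I(\sigma-\omega)}\tau=o(1),\qquad\int f\,dx\le\frac{4\pi r^2}\tau .$$

Let $Z=(\log\sigma+N+\log N)/(2N)$, so that $\{Z>t\}=\{\sigma>\tau^{1-2t}/N\}$. Uniformly in $t$,
$$\int_{\{Z>t\}}\sigma\ge\int f\sigma-\frac{16\pi}N\ge\omega(X\ge t)-o(1).$$
The volume bound gives $\int(-3-Z)_+\sigma\le\tau^3$. Integrating the last display over $-3\le t\le M$, we obtain
$$\frac{H(\sigma)}N\ge2\int\min(X,M)\,d\omega-1-o(1)\qquad\text{for each }M>0. \tag{3.9}$$
The first claim follows from Theorem 3.1, applied along a subsequence that realizes the lower limit.

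If $K$ is rotation invariant, then $\omega$ is uniform on the unit sphere. On that sphere $Y_r=r/4$ for $r\le2$, so $X\to1$. Now (3.9) gives the second claim. ∎

## 4 Optimal cost of confinement

We call $V\in L^\infty(\Omega)$ a *flat valley* with floor $V_0$ if:

- $V\ge V_0$ in $\Omega$;
- $V=V_0$ on some ball $B_0$;
- $V\ge V_0+c_0$, with $c_0>0$, outside a compact set $\Omega'$ such that $B_0\subset\Omega'\subset\Omega$.

An example is $V=-\mathbf 1_O$ for any nonempty open set $O\Subset\Omega$.

For signed measures in $\Omega$ we have $E(\mu)\le I(\mu)/4\pi$. For finite-energy probability measures on $\Omega'$, the maximum principle gives
$$0\le P^\mu/4\pi-G\mu\le C\ \text{ in }\Omega,\qquad I(\mu)/4\pi\le E(\mu)+C. \tag{4.1}$$

**Lemma 4.1.** *Consider a sequence of controls for which*
$$L\to\infty,\qquad H(\rho)+\|\nabla\psi\|^2=O(\log L),\qquad\int_{\Omega\setminus\Omega'}\rho=O(L^{-2}).$$
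*Then $H(\rho)\ge(\kappa-o(1))\log L$, and all but $O(L^{-2})$ of the mass lies on a compact set $K$ with $\operatorname{cap}K\sim1/(4\pi L)$. For radial controls in a ball, $\kappa$ can be replaced by $4$.*

*Proof.* Put $\varphi=-u-U=U-\psi=L+\log\rho$ and $L'=L-2\log L$. Choose a compact set $K\subset\Omega'\cap\{\varphi\ge L'\}$ with $b:=\int_K\rho=1-O(L^{-2})$. For radial controls, $\varphi$ is radial by uniqueness. In that case we enlarge $\Omega'$ to a concentric ball and take $K$ rotation invariant. Set
$$W=\frac1{4\pi\operatorname{cap}K},\qquad\hat\omega=\frac{\omega_K}{\operatorname{cap}K},\qquad\hat\rho=\frac{\rho\mathbf 1_K}b .$$

We have $2L'\le2\int\varphi\,d\hat\omega\le\|\nabla\varphi\|^2+W$. Therefore
$$E(\rho)=\|\nabla\psi\|^2+2(L+H(\rho))-\|\nabla\varphi\|^2\le W+O(\log L).$$
Also, $E(\rho)=L+H(\rho)+(\nabla U,\nabla\psi)$, which implies $E(\rho)\sim L$. By (4.1),
$$0\le\frac{I(\hat\rho-\hat\omega)}{4\pi}=\frac{I(\hat\rho)}{4\pi}-W\le\frac{E(\rho)}{b^2}+C-W\le O(\log L).$$
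These inequalities also show that $W\sim L$.

Dilate space by the factor $4\pi W$, so that $K$ acquires capacity $1$. Let $\sigma$ and $\omega$ be the images of $\hat\rho$ and $\hat\omega$. Then $I(\sigma-\omega)=O(L^{-1}\log L)$, and $\sigma$ lives on a set of volume $O(L^3)$. Thus Theorem 3.2 applies with $\tau=(\log L)^2/L$. Finally,
$$H(\rho)\ge bH(\hat\rho)-C=b\big(H(\sigma)+3\log(4\pi W)\big)-C,$$
which proves both entropy bounds. ∎

For the upper bound we need regular conductors whose equilibrium measure has nearly maximal dimension.

**Lemma 4.2.** *For $2\le s<d$, there are a compact set $K$ of capacity $1$ and constants $C,\gamma>0$ such that $g\le C\operatorname{dist}(\cdot,K)^\gamma$ and, for $\omega$-a.e. $x$, we have $\omega(B(x,r))\le r^s$ for all small $r$.*

*Proof.* By [5, Theorem 1.3], there are a ball $B$ centred at $0$ and finitely many contracting homotheties $f_i$ with the following properties. The sets $f_i(2\overline B)$ are disjoint and lie in $B$. The attractor $K\subset\frac12B$ has positive capacity. The local dimension of $\omega_K$ exists almost everywhere and equals a constant greater than $s$. We dilate to make $\operatorname{cap}K=1$.

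It remains to bound $g$. Let $M_w$ be the supremum of $g$ on $f_w(2B)$. If $M_w>0$, the function $1-g\circ f_w/M_w$ is nonnegative and superharmonic in $2B$, and it equals $1$ q.e. on $K$. It therefore dominates the capacitary potential of $K$ in $2B$, which is at least some $\theta\in(0,1)$ on $B$. Thus $M_{wi}\le(1-\theta)M_w$, and iteration gives the Hölder bound. ∎

We can now prove the main result. Put $\Lambda=\log(1/\alpha)$.

**Theorem 4.1.** *For every flat valley, the minimum of $J_\alpha$ over $H^1_0(\Omega)$ satisfies (1.2) as $\alpha\to0$. Moreover, any minimizers $u_\alpha$ satisfy*
$$H(\rho_\alpha)=(\kappa+o(1))\log\Lambda,\qquad\|\nabla u_\alpha\|^2\sim4\Lambda,\qquad\|\nabla(u_\alpha+2U_\alpha)\|^2=o(\log\Lambda).$$
*All but $O(\Lambda^{-2})$ of the optimal plasma lies on a compact set of capacity $(1+o(1))/(4\pi\Lambda)$.*

*Proof.* **Upper bound.** Take $s$ and $K$ from Lemma 4.2, and put $\kappa_s=2s/(s-1)$. For small $\tau$, let $N=\log(1/\tau)$ and $\delta=\tau^{1/(s-1)}$. Call $x\in K$ *good* if $g(x)=0$ and $\omega(B(x,r))\le r^s$ for all $r\le2\delta$.

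Spread the mass of $\omega$ at each good point uniformly over $B(x,\delta)$, and at each other point over $B(x,\tau^{1/\gamma})$. This gives a probability density $\sigma=\sigma_1+\sigma_2$ with
$$\sigma_1\le C\delta^{s-3},\qquad\sigma_2\le C\tau^{-3/\gamma},\qquad\int\sigma_2=o(1).$$
By convexity,
$$H(\sigma)\le\log2+\sum_{j=1}^2\int\sigma_j\log\sigma_j\le(\kappa_s-3+o(1))N.$$
At good points $Y_\delta\le\tau$. Together with the Hölder bound, this gives $\int g\sigma\le C\tau$. Since $P^\sigma\le P^\omega$, we also have $I(\sigma-\omega)\le\int g\sigma\le C\tau$.

Let $x_0$ be the centre of $B_0$. Let $\mu$ and $\tilde\sigma$ be the images of $\omega$ and $\sigma$ under $z\mapsto x_0+\tau z$, and put $W=1/(4\pi\tau)$. By scaling and (4.1), we have $G\mu\le W$ and $W-C\le E(\mu)\le W$, as well as
$$H(\tilde\sigma)\le(\kappa_s+o(1))N,\qquad E(\tilde\sigma-\mu)+\int(W-G\mu)\tilde\sigma\le C .$$

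We choose the control $u=-2G\mu$. Then $\|\nabla u\|^2=4E(\mu)$. Also $\|u\|\le C$, because $|x|^{-1}$ is locally square integrable. Up to an additive constant,
$$F_u(\eta)=H(\eta)+\tfrac12E(\eta-\mu)+\int(W-G\mu)\eta .$$
Comparing the true state $\rho$ with $\tilde\sigma$ by Lemma 2.1, we get
$$H(\rho)+\tfrac12E(\rho-\mu)\le(\kappa_s+o(1))N. \tag{4.2}$$

Here $\psi=2G(\rho-\mu)$, so (2.2) reads
$$L=E(\mu)-H(\rho)-E(\rho-\mu)=W+O(N).$$
Outside $B_0$ we have $\rho\le e^{-u-L}\le Ce^{-L}$. Thus Lemma 4.1 applies and gives $H(\rho)\ge(\kappa-o(1))N$. Subtracting this from twice (4.2), we obtain
$$L\ge W-(2\kappa_s-\kappa+o(1))N .$$

Given $\varepsilon>0$, choose $\tau$ so that $W=\Lambda+(2\kappa_s-\kappa+\varepsilon)\log\Lambda$. Then $N\sim\log\Lambda$, and $L\ge\Lambda$ for small $\alpha$. Hence $J_\alpha(u)\le V_0+2\alpha W+C\alpha$. Letting $s\uparrow d$ and $\varepsilon\downarrow0$ gives the upper bound in (1.2).

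**Lower bound.** Let $u$ be a minimizer. Apply (2.3) with $A=\Omega\setminus\Omega'$, and put $t=L+C_A\|\nabla\psi\|-\Lambda$. By (2.2), for some $c>0$,
$$\begin{aligned}\frac{J_\alpha(u)-V_0}{2\alpha}&\ge ce^{-t}+L+H(\rho)+\tfrac14\|\nabla\psi\|^2\\&\ge\Lambda+|t|+H(\rho)+\tfrac18\|\nabla\psi\|^2-C .\end{aligned} \tag{4.3}$$

The upper bound now shows that $|t|$, $H(\rho)$ and $\|\nabla\psi\|^2$ are $O(\log\Lambda)$. In particular, $L\sim\Lambda$. It also gives $\int_{\Omega\setminus\Omega'}\rho=O(\alpha\Lambda)$.

Lemma 4.1 therefore yields the capacity statement and $H(\rho)\ge(\kappa-o(1))\log\Lambda$. Inserting this in (4.3) proves (1.2). It also forces $H(\rho)\sim\kappa\log\Lambda$ and $\|\nabla\psi\|^2=o(\log\Lambda)$. Finally, $\|\nabla u\|^2\sim4\Lambda$ follows from (2.2). ∎

We remark that the trial controls satisfy $-2W\le u\le0$. Thus (1.2) also holds under the box constraints $M_1\le u\le M_2$ of [1], provided that $M_1\le-3\Lambda$ and $M_2\ge0$.

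## 5 Symmetry breaking and roughness

Wolff's inequality $d>2$ is equivalent to $\kappa<4$. This has the following consequence.

**Theorem 5.1.** *Let $\Omega$ be a ball centred at $0$, and let $V$ be a radial flat valley. For all sufficiently small $\alpha$, no minimizer of $J_\alpha$ is radial, and there are uncountably many minimizers. If $V=V_0$ near $0$, then*
$$\min_{u\ \mathrm{radial}}J_\alpha(u)=V_0+2\alpha\big[\Lambda+(4+o(1))\log\Lambda\big].$$

*Proof.* Minimizers satisfy the hypotheses of Lemma 4.1. Radial minimizers along a sequence $\alpha\to0$ would therefore have $H(\rho)\ge(4-o(1))\log\Lambda$, contrary to Theorem 4.1. The rotations of a nonradial minimizer form a continuum of minimizers.

The proof of Theorem 2.1 also applies to the closed subspace of radial controls. For the expansion, repeat the proof of Theorem 4.1 in that subspace, with $x_0=0$, $K=\overline B(0,1)$ and $s=2$, using the radial case of Lemma 4.1. ∎

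The set onto which an optimal plasma collapses is also rough, in the following sense. In the setting of Theorem 4.1, take the dilated set $K$ and the parameter $\tau$ from the proof of Lemma 4.1. Since $H(\rho_\alpha)\sim\kappa\log\Lambda$, inequality (3.9) gives $\int\min(X,M)\,d\omega\le1/(d-1)+o(1)$.

Fix $2<s<d$, and take $M=1/(s-1)$ and $r=\tau^M$. At points where $X<M$ we have $Y_{2r}\le\tau$. Markov's inequality then gives
$$\omega\big\{x:\ \omega(B(x,r))\le2r^s\big\}\ge\frac{d-s}{d-1}-o(1).$$
Thus, at the scale $r$, a fixed fraction of the equilibrium measure of $K$ is spread more thinly than on any fixed smooth surface.

## Conclusion

The optimal design problem of [1] was shown to have solutions in three dimensions without box constraints, and its minimal cost was determined to second order for flat valleys. The optimal plasma collapses onto a set of vanishing capacity and breaks radial symmetry. The second-order coefficient is $2d/(d-1)$ for every container and every flat valley. By [4,5], it lies strictly between $204/53$ and $4$, and computing it exactly is equivalent to finding the supremum of the dimension of harmonic measure in $\mathbb R^3$.
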